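# The Recurrent Values of Student's Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete population, Student's statistic can have point probabilities of order $1/N$, so one may ask which values it takes for infinitely many sample sizes $N$. We show that for every non-degenerate i.i.d. sequence, almost surely, no value other than $-1$, $0$ and $1$ is taken infinitely often. For integer-valued observations, the values $\pm1$ recur if and only if two independent copies of the partial sums form a recurrent planar walk. In that case the self-normalized sum returns infinitely often to every real number with a rational square. No moments are assumed.

## 1. Introduction

The large-sample behaviour of Student's statistic is understood under very weak conditions. Let $X,X_1,X_2,\dots$ be i.i.d. real random variables, and assume throughout that $X$ is non-degenerate. With $S_N=\sum_{i\le N}X_i$ and $T_N=\sum_{i\le N}X_i^2$, the self-normalized sum and Student's statistic are
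$$
W_N=\frac{S_N}{\sqrt{T_N}},\qquad \tau_N=W_N\sqrt{\frac{N-1}{N-W_N^2}}. \tag{1.1}
$$
We leave them undefined when a denominator vanishes, which almost surely happens only finitely often. Giné, Götze and Mason (1997) characterized the asymptotically standard normal case, and Chistyakov and Götze (2004) determined the possible limit laws. For a Berry–Esseen bound see Bentkus and Götze (1996), and for laws of the iterated logarithm see Griffin and Kuelbs (1989).

Less is known about the individual values of these statistics. Götze and van Zwet (2021) studied the case where $X$ is uniform on $\{-1,0,1\}$. While deriving an expansion for the distribution of $W_N$, they found an atom of order $N^{-1/2}$ at the origin and showed that all other atoms are $O(N^{-1})$. For each $N$, (1.1) is an increasing transformation, so the atoms of $\tau_N$ have the same sizes.

Probabilities of order $N^{-1}$ just fail to be summable, like the return probabilities of a planar random walk. This suggests asking which values the two statistics take infinitely often as the sample grows. Define
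$$
\mathcal R_\tau=\{t:\tau_N=t\text{ for infinitely many }N\},\qquad
\mathcal R_W=\{w:W_N=w\text{ for infinitely many }N\}.
$$
The value $0$ is covered by the classical theory of random walks, see Chung and Fuchs (1951). It belongs to both sets almost surely if $\sum P(S_N=0)=\infty$, and to neither otherwise. For other values the two statistics behave very differently.

**Theorem 1.1.** *For every non-degenerate distribution of $X$,*
$$
\mathcal R_\tau\subset\{-1,0,1\}\quad\text{almost surely.}
$$
*Moreover, for each fixed $t\notin\{-1,0,1\}$ and $\epsilon>0$,*
$$
\sum_{n\ge N}P(\tau_n=t)=O\big(N^{-1/6+\epsilon}\big). \tag{1.2}
$$

The three exceptional values are the fixed points of the transformation in (1.1). Hence $\mathcal R_\tau=\mathcal R_W\cap\{-1,0,1\}$ almost surely, and it remains to study $\mathcal R_W$. A non-zero value can recur only if the observations are commensurable.

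**Theorem 1.2.** *If there is no $h>0$ with $P(X\in h\mathbb Q)=1$, then almost surely $\mathcal R_\tau=\mathcal R_W\subset\{0\}$.*

For integer observations we obtain a necessary and sufficient condition. Put $X^{(y)}=\max(-y,\min(X,y))$ and
$$
K(y)=E\big(X^{(y)}\big)^2+y\,\big|EX^{(y)}\big|.
$$

**Theorem 1.3.** *Let $X$ be non-degenerate and integer-valued. Then the two conditions*
$$
\sum_{N=1}^\infty P(S_N=0)^2=\infty,\qquad\qquad \int_1^\infty\frac{dy}{yK(y)}=\infty \tag{1.3}
$$
*are equivalent. If they hold, then almost surely*
$$
\mathcal R_\tau=\{-1,0,1\},\qquad \mathcal R_W=\{w\in\mathbb R: w^2\in\mathbb Q\}.
$$
*If they fail, then almost surely $\mathcal R_\tau=\mathcal R_W\subset\{0\}$.*

The first condition in (1.3) says that two independent copies of $S_N$ form a recurrent walk in $\mathbb Z^2$. If $EX^2<\infty$, then (1.3) holds exactly when $EX=0$. Thus in the example of Götze and van Zwet, $W_N$ takes each of its possible values infinitely often, whereas $\tau_N$ does so with only three. Finite variance is not necessary. A symmetric law with $P(X=k)\asymp k^{-3}(\log k)^\alpha$ as $k\to\infty$ satisfies (1.3) if and only if $\alpha\le0$.

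By scale invariance, Theorems 1.2 and 1.3 determine both sets unless the values of $X$ are rational multiples of one number with unbounded denominators. Theorem 1.1 covers those laws too, but we do not decide when $\pm1$ recur for them. We also do not claim that the exponent in (1.2) is optimal.

The closest pathwise results known to us are the almost sure local limit theorems of Denker and Koch (2002) and their successors, surveyed by Szewczak and Weber (2022). These count the coincidences $S_N=k_N$ for a given sequence $k_N$. If $|X|$ has only one non-zero value, deleting the zero observations makes $T_N$ deterministic, and recurrence of $W_N$ is a problem of that kind. In general the target is random.

Anti-concentration inequalities are also related. Grebennikov and Kwan (2025) bound the probability that a Rademacher sum lies on an algebraic variety by counting lattice points, an idea that we use as well. For a parabola in the plane their bound is $N^{-3/4}$ up to logarithms. Neither this nor the $O(N^{-1})$ of Götze and van Zwet is summable. To obtain (1.2) we make the sample size a third random coordinate and count points on a particular cubic surface.

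Theorems 1.1 and 1.2 are proved in Sections 2 and 3. In Section 4 we estimate the return probabilities for integer observations, and in Section 5 we deduce Theorem 1.3. The positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on the law of $X$, on $t$ or $w$, and on $\epsilon$. The parameters $u$ and $U$ are taken sufficiently large.

## 2. Proof of Theorem 1.1

Suppose first that the law of $X$ has a non-atomic component. Generate each observation by first choosing the atomic or the non-atomic component. Fix $m\ge0$ and non-zero numbers $w_n$, which may depend on $X_1,\dots,X_m$.

Assume that at least two of $X_{m+1},\dots,X_n$ come from the non-atomic component. Call one of them $x$ and condition on all other observations. Then $W_n=w_n$ implies an equation $(s+x)^2=w_n^2(v+x^2)$, where $v>0$ almost surely. This is not an identity in $x$, since an identity would force $s=0$ and then $v=0$. It therefore holds with probability zero. Consequently $P(W_n=w_n\mid X_1,\dots,X_m)$ decays exponentially in $n-m$.

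For $t\ne0$, the event $\tau_n=t$ has this form, with $w_n=t\sqrt{n/(n+t^2-1)}$. This gives (1.2). Taking $t=\tau_m$, or $w_n=W_m$, the Borel–Cantelli lemma shows that neither statistic repeats any non-zero value infinitely often. Both Theorem 1.1 and Theorem 1.2 follow for such laws.

From now on $X$ is discrete. Each statistic then has only countably many possible values, and we may treat these one at a time. Fix $t\notin\{-1,0,1\}$. It suffices to show that
$$
\sum_{U\le n\le2U}P(\tau_n=t)=O\big(U^{-1/6+\epsilon}\big). \tag{2.1}
$$

Put $\kappa=t^2-1\neq0$. If $\tau_N=t$, then $S_N\ne0$, $T_N>0$, and $(N,S_N,T_N)$ lies on the surface
$$
s^2(n+\kappa)=t^2nv. \tag{2.2}
$$
This surface is irreducible over $\mathbb C$, because its equation is linear in $v$ with coprime coefficients. Its only lines, real or complex, are
$$
\{s=v=0\},\qquad\{n=s=0\},\qquad\{n+\kappa=v=0\}. \tag{2.3}
$$
Indeed, if $n$ varies along a line, use it as the parameter. Comparing degrees shows that $s$ is constant, and setting $n=0$ gives $s=0$, hence $v=0$. If $n$ is a constant other than $0$ and $-\kappa$, then (2.2) is a parabola and contains no line. Note that none of the lines (2.3) contains a point with $s\ne0$ and $v>0$.

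We use the following theorem, due to Bombieri and Pila (1989) in the plane and to Pila (1995) in general. *An irreducible algebraic curve of degree $d$ in $\mathbb C^k$ contains at most $C(k,d,\epsilon)B^{1/d+\epsilon}$ points of $\mathbb Z^k$ in any cube of side $B\ge1$.*

Call a real polynomial *irrational* if it is not proportional to one with rational coefficients. Let $F$ be irrational, irreducible over $\mathbb C$ and of degree at most $3$. Write $F=\sum\omega_jG_j$, where the $G_j$ are non-zero rational polynomials and the $\omega_j$ are linearly independent over $\mathbb Q$. Every rational zero of $F$ is a zero of $G_1$. Since $\deg G_1\le\deg F$, the two polynomials are coprime.

In two variables, Bézout's theorem shows that $F$ has finitely many rational zeros. In three variables, the rational zeros lie on at most nine irreducible curves of degree at most nine. Discard the zeros on lines that are contained in $\{F=0\}$ and pass through two integer points. By the theorem above,
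$$
\#\{\text{remaining integer zeros in a cube of side }B\}=O\big(B^{1/2+\epsilon}\big), \tag{2.4}
$$
uniformly in the coefficients of $F$.

Suppose that $X$ has exactly two values $x_1,x_2$, so that $T_N=(x_1+x_2)S_N-x_1x_2N$. If $x_1=0$, then $\tau_N=t$ forces the number of observations equal to $x_2$ to be $t^2N/(N+\kappa)$. This is bounded, so the event has exponentially small probability.

If $x_1x_2\ne0$, the plane $v=(x_1+x_2)s-x_1x_2n$ contains none of the lines (2.3). It therefore meets (2.2) in an irreducible cubic curve. Take the numbers of observations equal to $x_1$ and $x_2$ as coordinates in this plane. The curve has $O(U^{1/3+\epsilon})$ integer points in $[0,2U]^2$, and for $N\ge U$ each has binomial probability $O(U^{-1/2})$. This proves (2.1) for two-point laws.

For the remaining laws, let the observations arrive at the jump times of an independent Poisson process $N(u)$ of rate one. Write $S(u)=S_{N(u)}$ and $T(u)=T_{N(u)}$. The central limit theorem for the gamma distribution gives $\int_U^{2U}P(N(u)=n)\,du\ge c$ for $U\le n\le2U$. Hence, for events $A_n$ determined by the observations,
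$$
\sum_{U\le n\le2U}P(A_n)\le C\int_U^{2U}P(A_{N(u)})\,du. \tag{2.5}
$$
Given distinct atoms $x_1,\dots,x_k$, let $\nu_i$ be the number of observations equal to $x_i$ by time $u$. These are independent Poisson variables, and they are independent of the other observations. If $\mathcal B$ is the cube $|\nu_i-E\nu_i|\le\sqrt u\log u$, $1\le i\le k$, then
$$
P(\nu\notin\mathcal B)=O(u^{-10}),\qquad \max_{j\in\mathbb Z^k}P(\nu=j)\le Cu^{-k/2}. \tag{2.6}
$$

Choose three atoms and condition on the other observations. Then
$$
(N(u),S(u),T(u))=(n_0,s_0,v_0)+\sum_{i=1}^3\nu_i\,(1,x_i,x_i^2),
$$
which is an invertible affine function of $\nu$. Let $B=C\sqrt u\log u$. We claim that, uniformly in $(n_0,s_0,v_0)$, only $O(B^{2/3})$ integer points of $\mathcal B$ give a solution of (2.2) with $s\ne0$ and $u/2\le n\le2u$. The probability that $N(u)\notin[u/2,2u]$ is exponentially small, so the claim and (2.6) yield
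$$
P(\tau_{N(u)}=t)=O\big(u^{-3/2}B^{2/3}\big)=O\big(u^{-7/6+\epsilon}\big).
$$
By (2.5), this implies (2.1).

If $(x_1,x_2,x_3)$ is not proportional to a rational vector, then (2.2) is given by an irrational polynomial in $\nu$, because its cubic part is $(\sum\nu_ix_i)^2\sum\nu_i$. The claim then follows from (2.3) and (2.4).

Otherwise we rescale $X$ so that the three atoms are integers. The solutions $(n,s,v)$ to be counted now lie in a cube of side $B$, and any two differ by an integer vector. It is enough to count those with $s>0$, since (2.2) is even in $s$. Let $(n',M,v')$ be one with the largest second coordinate. We distinguish two cases, using a large constant $A$ that is chosen in the second case.

Assume first that $M\le Au^{3/2}B^{1/2}$. Every solution satisfies
$$
(M^2-s^2)\Big(1+\frac\kappa n\Big)=t^2(v'-v)+\kappa M^2\Big(\frac1n-\frac1{n'}\Big),
$$
and therefore
$$
0\le M-s\le\min\Big(M,\ \frac{CB}{M}+\frac{CMB}{u^2}\Big)=O\big(B^{1/2}\log u\big).
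$$
Thus $s$ takes $O(B^{1/2}\log u)$ values. For fixed $s$ we have $t^2v=s^2+\kappa s^2/n$, so distinct solutions differ in both $n$ and $v$. Fix two of them, $(n_1,v_1)$ and $(n_2,v_2)$. Any further solution with this $s$ satisfies
$$
(v-v_1)(n_1-n_2)\,n=(v_2-v_1)(n_1-n)\,n_2 .
$$
Hence $n$ divides the non-zero integer $(v_2-v_1)n_1n_2=O(u^3)$, which has $O(u^\epsilon)$ divisors. There are thus $O(B^{1/2}u^\epsilon\log u)$ solutions in all, and this is $O(B^{2/3})$ for small $\epsilon$.

Now assume that $M>Au^{3/2}B^{1/2}$. All solutions have $s\asymp M$ and $\sqrt v\asymp M$, so $\sqrt v=\sqrt{v'}+O(B/M)$. It follows that
$$
s=f(n)+O(B/M),\qquad f(x)=|t|\sqrt{v'}\,(1+\kappa/x)^{-1/2}. \tag{2.7}
$$
As $B/M\to0$, there is at most one solution for each $n$. On $[u/2,2u]$, the derivative $f''$ has constant sign and
$$
|f''|\ge cM/u^3\ge cA^2B/M.
$$
A second divided difference of the remainder in (2.7), taken at three distinct integers, is $O(B/M)$. So if $A$ is large enough, all second divided differences of $s$ with respect to $n$ have the same strict sign.

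We finish with the argument of Jarník (1926). Order the solutions by $n$. The slopes between consecutive points $(n,s)$ are strictly monotone, so the consecutive differences are distinct vectors in $\mathbb Z^2$. Their lengths have sum $O(B)$, since they form a convex or concave arc in a square of side $B$. But $j$ distinct non-zero integer vectors have total length at least $cj^{3/2}$. Hence there are $O(B^{2/3})$ solutions. This proves the claim and Theorem 1.1. ∎

## 3. Proof of Theorem 1.2

Laws with a non-atomic component were treated in Section 2. So let $X$ be discrete, choose two non-zero atoms with $x_1/x_2\notin\mathbb Q$, and fix $w\ne0$. The vectors $(x_1,x_1^2)$ and $(x_2,x_2^2)$ are linearly independent over $\mathbb R$.

Suppose that $(x,x^2)$ is a rational combination of these two vectors for every atom $x$. Then so is $(S_N,T_N)$, and if $W_N=w$, its coefficients satisfy
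$$
(r_1x_1+r_2x_2)^2-w^2(r_1x_1^2+r_2x_2^2)=0 .
$$
This polynomial is irreducible and irrational, so it has finitely many rational zeros. Since $T_N\to\infty$ almost surely, $W_N=w$ occurs only finitely often.

Otherwise there is a third atom for which the three vectors $(x_i,x_i^2)$ are linearly independent over $\mathbb Q$. Given the other observations, $(S(u),T(u))$ is an affine function of $\nu$ that maps $\mathbb R^3$ onto $\mathbb R^2$ and is injective on $\mathbb Z^3$. As a polynomial in $\nu$, $S(u)^2-w^2T(u)$ is irreducible and irrational.

A parabola contains no line, so $(S(u),T(u))$ is constant along any line in the zero set of this polynomial. Such a line therefore contains at most one integer point. Now (2.4) and (2.6) give
$$
P(W_{N(u)}=w)=O\big(u^{-5/4+\epsilon}\big).
$$
By (2.5), $\sum_N P(W_N=w)<\infty$. As there are only countably many possible values $w$, the theorem follows. ∎

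## 4. Evaluation of the return probabilities

Let $X$ be integer-valued. If it has only one non-zero value, then $|W_N|\to\infty$, $K(y)\asymp y$, and $P(S_N=0)$ decays exponentially. Theorem 1.3 is then clear, so we assume that there are two non-zero atoms $x_1,x_2$.

Write $L(y)=E(X^{(y)})^2$, $\mu(y)=EX^{(y)}$ and $V(y)=E[X^2;|X|\le y]$. For $1\le y\le z$,
$$
L(y)\le V(z)+y^2P(|X|>z),\qquad y|\mu(y)-\mu(z)|\le V(z)+yzP(|X|>z).
$$
Since $P(|X|>z)\le L(z)/z^2$, we obtain
$$
K(y)\le2V(z)+2\,\frac yz\,K(z)\le4K(z). \tag{4.1}
$$

Let $\Gamma$ be the group generated by the vectors $(x,x^2)$, where $x$ runs through the atoms. It has finite index $g$ in $\mathbb Z^2$, contains $g\mathbb Z^2$, and is generated by finitely many of these vectors. Fix $w\ne0$ with $w^2\in\mathbb Q$, and put
$$
\Pi=\{(s,v)\in\mathbb Z^2:\ v>0,\ s=w\sqrt v\}.
$$
Distinct points of $\Pi$ have $|s-s'|\ge1$ and
$$
|v-v'|=|s-s'|\,(\sqrt v+\sqrt{v'})/|w|. \tag{4.2}
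$$
Write $w^2=k_1/k_2$ with positive integers $k_1,k_2$, and let $\ell=g\sqrt{k_1k_2}$. Then $(w\ell j,\ell^2j^2)\in\Pi\cap\Gamma$ for all integers $j\ge1$. We shall estimate
$$
q(u)=P\big((S(u),T(u))\in\Pi\big),\qquad q_0(u)=P(S(u)=0),\qquad p_N=P(S_N=0).
$$

We begin with a local limit theorem for the small observations. Put $\delta=1/30$ and $z=u^\delta$. Decompose $(S(u),T(u))=(S',T')+(S'',T'')$, where the first term comes from the observations with $|X|\le z$. The two terms are independent. Define
$$
m_k=E[X^k;|X|\le z],\qquad\sigma^2=um_2=uV(z),\qquad\beta=\frac{m_3}{m_2},\qquad\rho^2=\frac{m_2m_4-m_3^2}{m_2^2}.
$$
The variables $S'$ and $T'-\beta S'$ are uncorrelated, with variances $\sigma^2$ and $\sigma^2\rho^2$. If $\tilde X$ is an independent copy of $X$, then
$$
2(m_2m_4-m_3^2)=E\big[X^2\tilde X^2(X-\tilde X)^2;\ |X|,|\tilde X|\le z\big]\ge cm_4\ge cm_2^2 .
$$
Here we kept only $\tilde X\in\{x_1,x_2\}$ and used $(x-x_1)^2+(x-x_2)^2\ge cx^2$. Thus
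$$
c\le\rho\le z,\qquad|\beta|\le z,\qquad cu\le\sigma^2\le uz^2. \tag{4.3}
$$
Uniformly for $(s,v)\in\Gamma$, we have
$$
P(S'=s,\,T'=v)=\frac g{2\pi\sigma^2\rho}\,e^{-(a^2+b^2)/2}+O\big(z^6u^{-3/2}\big), \tag{4.4}
$$
where
$$
a=\frac{s-um_1}\sigma,\qquad b=\frac{v-\sigma^2}{\sigma\rho}-\frac{\beta a}\rho .
$$

To prove (4.4), apply Fourier inversion on a fundamental parallelogram, centred at the origin, of $2\pi$ times the dual lattice of $\Gamma$. The characteristic function of $(S',T')$ has exponent
$$
uE\big[e^{i(\xi_1X+\xi_2X^2)}-1;\ |X|\le z\big].
$$
A fixed finite set of atoms generating $\Gamma$ shows that its real part is at most $-cu|\xi|^2$ on the parallelogram. The exponent of the normal law with the same mean and covariance satisfies this bound on the whole plane. The two exponents differ by $O(uz^6|\xi|^3)$. Hence the characteristic functions differ by $O(uz^6|\xi|^3e^{-cu|\xi|^2})$ on the parallelogram, and this integrates to the remainder in (4.4). The normal integral outside the parallelogram is $O(e^{-cu})$.

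Our first consequence of (4.4) is an upper bound. Uniformly in integers $s_0$ and $v_0\ge0$,
$$
P\big((s_0+S(u),\,v_0+T(u))\in\Pi\big)\le\frac C{uV(u^\delta)}. \tag{4.5}
$$
To see this, condition on $(S'',T'')$ and absorb it into $(s_0,v_0)$. By Bernstein's inequality we may assume that $|T'-\sigma^2|\le z^2\sqrt u\log u$, at a cost of $O(u^{-10})$. The points of $\Pi$ that can then be reached have $v\ge\sigma^2/2$, so (4.2) gives $|v-v'|\ge c\sigma|s-s'|$ for any two of them. There are therefore $O(z^2\log u)$ such points.

Since $\beta=o(\sigma)$, the corresponding values of $b$ are at least $c/\rho$ apart. The main terms in (4.4) thus have sum $O(\sigma^{-2})$. The remainders have sum $O(z^8u^{-3/2}\log u)=o(\sigma^{-2})$. This proves (4.5).

The analogous bound for the origin is
$$
p_N^2\le\frac C{NV(N^\delta)}. \tag{4.6}
$$
Indeed, let $\phi$ be the characteristic function of $X$, and let $h$ be the greatest common divisor of the differences of its values. Then $|\phi|$ has period $2\pi/h$, and
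$$
1-|\phi(\theta)|^2=E\big(1-\cos\theta(X-\tilde X)\big)\ge c\theta^2\qquad(|\theta|\le\pi/h).
$$
For $|\theta|\le N^{-\delta}$, keeping only $|X|\le N^\delta$ and $\tilde X\in\{x_1,x_2\}$ improves the right side to $c\theta^2V(N^\delta)$. Integration of $|\phi|^N$ gives (4.6).

Next we obtain matching lower bounds. For each fixed $A$, with constants that may depend on $A$,
$$
K(\sigma)\le AV(z)\quad\Longrightarrow\quad q(u)\ge c\sigma^{-2}\ \text{ and }\ q_0(u)\ge c\sigma^{-1}. \tag{4.7}
$$
The hypothesis gives
$$
uP(|X|>\sigma)\le A,\qquad uV(\sigma)\le A\sigma^2,\qquad u\big|E[X;|X|\le\sigma]\big|\le A\sigma .
$$
With probability at least $e^{-A}$, no observation exceeds $\sigma$ in absolute value. The observations with $z<|X|\le\sigma$ are independent of this event. Applying the inequalities of Chebyshev and Markov to them, we find that with probability at least $c$,
$$
|um_1+S''|\le C\sigma,\qquad T''\le C\sigma^2 .
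$$

Fix such a value of $(S'',T'')$. Apply (4.4) at the points $(w\ell j-S'',\,\ell^2j^2-T'')\in\Gamma$, for those $j\ge1$ with $|\ell^2j^2-T''-\sigma^2|\le\sigma^2/2$. At these points $j\asymp\sigma$ and $a=O(1)$. As $j$ increases, $b$ increases in steps of order $1/\rho$, from $(-\sigma/2+O(z))/\rho$ to $(\sigma/2+O(z))/\rho$.

By (4.3), at least $c\rho$ of these points have $|b|\le C$. Each of them has probability at least $c/(\sigma^2\rho)$, because $\sigma^2\rho\,z^6u^{-3/2}\le z^9u^{-1/2}\to0$. This proves the bound for $q$. For $q_0$, use the points $(-S'',\,gj-T'')$ instead. The steps of $b$ are then $g/(\sigma\rho)$, so at least $c\sigma\rho$ points contribute. This proves (4.7).

The bounds (4.5) and (4.6) take no account of drift or of large observations. For these we need a rougher estimate. Put
$$
y=\sqrt U,\qquad R=y(\log U)^2,\qquad D(u)=S(u)-w\sqrt{T(u)}.
$$
We claim that
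$$
\int_U^{2U}P(|D(u)|\le R)\,du\le CU(\log U)^3K(y)^{-1/8}, \tag{4.8}
$$
and that the same holds for $w=0$. Abbreviate $K=K(y)$ and $L=L(y)$. We may assume $K\ge16$.

Suppose first that $L>K^{1/4}$. Since $L=P(|X|\ge1)+\int_1^y2xP(|X|\ge x)\,dx$, there is an $x\in[1,y]$ with $x^2P(|X|\ge x)\ge cL/\log U$. After changing the signs of $X$ and $w$ if necessary, we have $x^2P(X\ge x)\ge cL/\log U$.

Divide the observations that are at least $x$ into a lower class, with values in $[x,x']$, and an upper class, with values in $[x',\infty)$. Here $x'$ is a median of their law, and ties are randomized so that each class has a Poisson number of members with mean $\lambda=uP(X\ge x)/2$. All point probabilities of this Poisson law are at most $C\lambda^{-1/2}$. In particular, the upper class has at least $w^2$ members, except with probability $O(\lambda^{-1/2})$.

Represent the lower class as an initial segment of an infinite i.i.d. sequence, and condition on everything except the length of this segment. If the upper class has at least $w^2$ members, then $T(u)\ge w^2x'^2$ for every length. Adding a member $Y$ of the lower class then changes $w\sqrt{T(u)}$ by at most $Y^2/(2x')\le Y/2$. It therefore increases $D(u)$ by at least $x/2$, and only $O(R/x)$ lengths are compatible with $|D(u)|\le R$. Hence
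$$
P(|D(u)|\le R)\le\frac{CR}{x\sqrt\lambda}\le C(\log U)^{5/2}L^{-1/2},
$$
which gives (4.8).

Now suppose that $L\le K^{1/4}$. Then $\gamma=E[X;|X|\le y]$ satisfies $y|\gamma|\ge K-2L\ge K/2$. Let $S^*(u),T^*(u)$ be the sums formed from the observations with $|X|>y$, and define $\Delta(u)$ by
$$
D(u)=S^*(u)-w\sqrt{T^*(u)}+\gamma u+\Delta(u).
$$
Since $0\le\sqrt{T}-\sqrt{T^*}\le\sqrt{T-T^*}$, we have $E\Delta(u)^2\le CUL$. Thus $P(|\Delta(u)|>K^{1/4}R)\le CK^{-1/4}$.

The arrivals with $|X|>y$ cut $[U,2U]$ into intervals, whose expected number is at most $1+L$. On each interval $D(u)-\Delta(u)$ is linear with slope $\gamma$. It therefore lies in $[-2K^{1/4}R,\,2K^{1/4}R]$ for a time at most $4K^{1/4}R/|\gamma|$. The integral in (4.8) is consequently at most
$$
CUK^{-1/4}+4(1+L)K^{1/4}R/|\gamma|\le CU(\log U)^2K^{-1/4}.
$$
This completes the proof of (4.8).

To pass from (4.8) to point probabilities, apply (2.6) to $x_1,x_2$ and condition on the other observations. As $\nu$ ranges over $\mathcal B$, we have $T(u)\ge cu$, while $S(u)$ and $T(u)$ vary by $O(\sqrt u\log u)$. By (4.2), only $O(\log u)$ points of $\mathcal B$ lead to $\Pi$. If there is any such point, then $|D(u)|\le R$ throughout $\mathcal B$, and $P(\nu\in\mathcal B)\ge1/2$. The same argument, with one atom, applies to $S(u)=0$. For $U\le u\le2U$ we obtain
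$$
\begin{aligned}
q(u)&\le CU^{-1}(\log U)\,P(|D(u)|\le R)+O(U^{-10}),\\
q_0(u)&\le CU^{-1/2}\,P(|S(u)|\le R)+O(U^{-10}).
\end{aligned} \tag{4.9}
$$

## 5. Proof of Theorem 1.3

We first show that
$$
\int_U^{2U}q(u)\,du+\sum_{U\le N\le2U}p_N^2\le\frac C{K(U^{\delta/2})}+CU^{-\delta/17}. \tag{5.1}
$$
If $K(U^\delta)\le U^{\delta/2}$, then (4.1) gives $K(U^{\delta/2})\le2V(U^\delta)+2\le CV(U^\delta)$. In this case (5.1) follows from (4.5) and (4.6).

Otherwise (4.1) gives $K(\sqrt U)\ge U^{\delta/2}/4$. By (4.6) and (2.5),
$$
\sum_{U\le N\le2U}p_N^2\le CU^{-1/2}\int_U^{2U}q_0(u)\,du .
$$
Now (4.8) and (4.9) bound the left side of (5.1) by $C(\log U)^4U^{-\delta/16}$, and (5.1) follows again.

Suppose that the integral in (1.3) converges. By (4.1), the right side of (5.1) is summable over $U=2^k$. Hence $\sum p_N^2<\infty$, and (2.5) gives $\sum P(W_N=w)<\infty$ for every $w\ne0$ with rational square. Since $W_N^2$ is always rational, $\mathcal R_W\subset\{0\}$ almost surely.

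For the rest of the proof, suppose that the integral diverges. We select long ranges on which $K$ changes by only a bounded factor. Put
$$
Q=1000,\qquad y_n=\exp(Q^n),\qquad K_n=K(y_n),\qquad\alpha_n=Q^n/K_n .
$$
By (4.1), $\sum\alpha_n=\infty$ and $\alpha_{n+1}\le4Q\alpha_n$. Let $\mathcal G$ be the set of $n\ge1$ with $\alpha_{n+1}\ge\max(\alpha_n/2,\,n^{-2})$. Then
$$
\sum_{n\le m}\alpha_{n+1}\le4Q\sum_{n\le m,\ n\in\mathcal G}\alpha_n+\frac12\sum_{n\le m}\alpha_n+\sum_{n\le m}n^{-2},
$$
and hence $\sum_{n\in\mathcal G}\alpha_n=\infty$. We may discard finitely many elements of $\mathcal G$ whenever convenient.

For $n\in\mathcal G$ we have $K_{n+1}\le2QK_n$ and $K_{n+1}\le n^2Q^{n+1}$. By (4.1), it follows that
$$
K(y)\asymp K_n\le C(\log y_n)^2\qquad(y_n\le y\le y_n^Q). \tag{5.2}
$$
For $y_n^2\le y\le y_n^Q$, the first inequality in (4.1) gives $K_n\le2V(y)+CK_n/y_n$. Therefore
$$
V(y)\asymp K_n\qquad(y_n^2\le y\le y_n^Q). \tag{5.3}
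$$

Consider the disjoint intervals $I_n=[y_n^{300},y_n^{600}]$, $n\in\mathcal G$. For $u\in I_n$, both $z=u^\delta$ and $\sigma$ lie in the range of (5.3). Hence the hypothesis of (4.7) holds with a constant independent of $n$. Together with (4.5), this yields
$$
q(u)\asymp\frac1{uK_n},\qquad q_0(u)^2\ge\frac c{uK_n}\qquad(u\in I_n). \tag{5.4}
$$
Since $\int_{I_n}du/(uK_n)=300\,\alpha_n$, Jensen's inequality gives
$$
\sum_{N\ge0}p_N^2=\int_0^\infty Ep_{N(u)}^2\,du\ge\int_0^\infty q_0(u)^2\,du=\infty .
$$
Thus the two conditions in (1.3) are equivalent. We also have $\sum p_N=\infty$, so $0\in\mathcal R_W$ almost surely.

For $w\ne0$ we combine a second moment bound with a zero–one law, as in Kochen and Stone (1964). Let $E_u$ be the event that $(S(u),T(u))\in\Pi$ and $T(u)\ge uP(X\ne0)/2$. The second requirement fails with exponentially small probability, so $P(E_u)\asymp1/(uK_n)$ on $I_n$. For a finite set $\mathcal F\subset\mathcal G$, put
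$$
Z=\sum_{n\in\mathcal F}\int_{I_n}1_{E_u}\,du,\qquad H=\sum_{n\in\mathcal F}\alpha_n .
$$
Then $EZ\asymp H$. To bound $EZ^2$, fix $u\in I_n$ and condition on a path up to time $u$ for which $E_u$ occurs. We integrate the conditional probability of $E_{u+r}$ over those $r>0$ for which $u+r\in I_k$ with $k\in\mathcal F$.

If $r\ge u^{1/5}$, then $y_k^{60}\le r\le y_k^{600}$, both for $k=n$ and for $k>n$. By independence of increments, (4.5) and (5.3), the conditional probability is at most $C/(rK_k)$. These values of $r$ contribute $O(H)$.

Let $r<u^{1/5}$. By (4.2), $E_{u+r}$ requires $T(u+r)-T(u)$ to be either zero or at least $c\sqrt u$. The first alternative has probability $e^{-rP(X\ne0)}$. By Markov's inequality and (5.2), the second has probability at most
$$
\frac{Cr\,E\min(X^2,\sqrt u)}{\sqrt u}\le\frac{Cr\,K(u^{1/4})}{\sqrt u}\le\frac{Cr(\log u)^2}{\sqrt u}.
$$
The integral over $r<u^{1/5}$ is therefore $O(1)$.

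We conclude that $EZ^2\le CH(1+H)$. The Paley–Zygmund inequality gives $P(Z\ge cH)\ge c$ whenever $H\ge1$. As $H$ can be made arbitrarily large, the process $(S(u),T(u))$ spends infinite time in $\Pi$ with positive probability. On this event $W_N=w$ for infinitely many $N$. By the Hewitt–Savage zero–one law, $w\in\mathcal R_W$ almost surely.

There are only countably many $w$ with rational square, so almost surely $\mathcal R_W=\{w:w^2\in\mathbb Q\}$. Finally, Theorem 1.1 gives $\mathcal R_\tau=\mathcal R_W\cap\{-1,0,1\}$, which completes the proof. ∎
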